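# One Core Suffices: Extended Tensor Trains with a Shared Core for Symmetric Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shared-Factor Extended Tensor Train (SF-ETT) format stores one Tucker factor for a group of modes, but keeps a separate TT core for each of them. We prove that if the tensor is symmetric in these modes, the cores can be shared as well, so that storage no longer depends on the number of modes. For TT rank $r$, a single core of size at most $r(3+2\log_2 r)$ represents the tensor exactly. Among cores whose slices have an invertible linear combination, we determine the minimal size. It equals $r$ precisely when the tensor has the weak Lefschetz property, and it is of order $r\log r$ in the worst case. We also treat approximation. Any TT approximation of a symmetric tensor can be replaced by one with a single factor and a single core of size polynomial in $r$ and $\log(1/\varepsilon)$. The relative error grows by at most a factor of $7$, plus $\varepsilon$, for every order and mode size.

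## 1 Introduction

The Tensor Train (TT) decomposition (Oseledets 2011) reduces the storage of a tensor with $d$ modes from exponential to linear in $d$, as long as its ranks stay bounded. The Extended Tensor Train (ETT) additionally compresses each mode by a Tucker factor. Molozhavenko and Rakhuba (2025) proposed using the same factor for a group of modes, and developed rounding and Riemannian optimization for the resulting SF-ETT format. With mode size $n$, shared Tucker rank $r_s$ and TT rank $r$, a group of $d$ modes costs $O(nr_s+d\,r_sr^2)$ parameters. The factor $d$ has disappeared from the first term but remains in the second.

This work asks whether it can be removed there too, by making all cores in the group equal. We call this the Shared-Core Extended Tensor Train (SC-ETT) format. Some structure is necessary. Rank-one tensors form a set of dimension $d(n-1)+1$, while a core of size $m$ with its boundary vectors has $nm^2+2m$ parameters. Thus even rank one requires $m\gtrsim\sqrt d$ in general. We consider the basic setting for sharing, in which the tensor is symmetric in the group of modes. Examples are moment tensors, higher derivatives and bosonic wave functions.

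There are two obstacles. First, the cores of a symmetric tensor usually have different shapes, so no change of bases makes them equal. Second, TT truncation destroys symmetry. A theorem on exact representations therefore does not apply to the approximations used in practice.

**Contributions.** For symmetric tensors we prove the following.

1. *Exact sharing.* A tensor of TT rank $r$ has a shared core of size at most $r(3+2\log_2r)$, computable in polynomial time (Theorem 4 and Algorithm 1). The group of modes then costs $O(nr_s+r_sr^2\log^2(2r))$ parameters.
2. *The minimal size.* For regular cores, meaning that some linear combination of the slices is invertible, we express the minimal size through ranks of unfoldings (Theorem 3). The order $r\log r$ is attained (Proposition 5). The size is exactly $r$ if and only if the weak Lefschetz property holds (Corollary 6), as it does for general symmetric tensors and for all moment tensors of even order.
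3. *Approximation.* Shared cores compete with arbitrary, nonsymmetric TT approximations of rank $r$. Size $O(r\log r\log\log r)$ suffices with an error factor depending only on $d$ (Theorem 8). Size polynomial in $r$ and $\log(1/\varepsilon)$ suffices with error factor $7$ and an additional relative error $\varepsilon$ (Theorem 12).

The sharpness in item 2 concerns regular cores only. The results in item 3 are existence theorems, and the constant in Theorem 8 is not explicit.

**Outline.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 introduces the format and studies exact representations. Section 5 is devoted to approximation. The extremal example is given in Appendix A.

## 2 Related work

Equal factors were used in the Tucker format by Peshekhonov et al. (2024), and a common basis for cores by Obukhov et al. (2020). Alger et al. (2026) compress symmetric derivative tensors in the ETT format and suggest sharing the factors as future work.

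In physics, trains with equal cores are called uniform matrix product states. The standard way to make cores equal multiplies the rank by the number of modes (Pérez-García et al. 2007). If the train is closed by a trace, growth with $d$ is unavoidable even for the symmetric W state of TT rank two (see also Michałek and Shitov 2019). We keep the open boundaries of the TT format.

Shared cores with *commuting* slices correspond to symmetric CP decompositions and their degenerations (Brachat et al. 2010). For a fully symmetric tensor with $d\ge2r$, such a core of size $r$ can be obtained from the results of Buczyńska and Buczyński (2014). Combined with the standard construction for $d<2r$, this gives size $O(r^2)$. We know of no better earlier bound independent of $d$, and of no earlier polynomial bound for approximations. Bhargava and Tengse (2024) construct commuting representations whose size depends on $d$. Our slices need not commute.

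Several ingredients are known. Lemma 2 adapts the partial realization method of systems theory (Tether 1970; Isidori 1973). For moment tensors, related noncommuting matrices occur in cubature (Degani et al. 2005). The quantity in Theorem 3 was used by Derksen and Teitler (2015) as a *lower* bound for the symmetric and cactus ranks. We estimate it by the theorem of Green (1989); see Greco (2015) for modules. The forms in Appendix A follow Stanley (1978). Section 5.3 uses the idea of the exponential de Finetti theorem (Renner 2007), column selection (Guruswami and Sinop 2012), and the Kronecker-sum formula for shuffle products (Fliess 1974).

## 3 Preliminaries

### 3.1 Symmetric tensors and unfoldings

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. We consider tensors
$$\mathcal X\in\mathbb F^{N}\otimes(\mathbb F^n)^{\otimes d}\otimes\mathbb F^{N'}$$
with $d$ *inner* modes and two *outer* modes, so that $\mathcal X(i_1,\dots,i_d)$ is an $N\times N'$ matrix. We call $\mathcal X$ *symmetric* if it is invariant under permutations of the inner modes. Fully symmetric tensors correspond to $N=N'=1$. In the SF-ETT setting, the inner modes are the shared ones, and the left outer mode collects all the others.

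We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The tensor $\mathcal X^\top$ is obtained by reversing the order of all modes.

For $0\le j\le d$, the rows of the unfolding $\mathcal X^{<j>}$ are indexed by the left outer mode and the first $j$ inner modes. Put $r_j=r_j(\mathcal X)=\operatorname{rank}\mathcal X^{<j>}$. The *TT rank* is $\max_jr_j$. A minimal TT decomposition is
$$\mathcal X(i_1,\dots,i_d)=L_0W^{(1)}(i_1)\cdots W^{(d)}(i_d)R_0,\qquad W^{(j)}(i)\in\mathbb F^{r_{j-1}\times r_j}.\tag{1}$$
The TT rank does not increase when individual modes are contracted with vectors or multiplied by matrices. If it is at most $r$, the Tucker ranks of the inner modes are at most $r^2$.

### 3.2 The module of contractions

Let $\mathcal X$ be symmetric and let $M_j$ be the row space of $\mathcal X^{<j>}$. Its elements are tensors with $d-j$ inner modes. Fixing the first inner index to be $i$ gives a map $\partial_i\colon M_j\to M_{j+1}$, where $M_{-1}=M_{d+1}=0$. These maps commute by symmetry. Thus $M=\bigoplus_jM_j$ is a graded module over $\mathbb F[\partial_1,\dots,\partial_n]$, generated in degree zero.

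For $\ell\in\mathbb F^n$ put $\partial_\ell=\sum_i\ell_i\partial_i$ and
$$b_j=\dim(M_j/\partial_\ell M_{j-1}),\qquad k_j=\dim\ker(\partial_\ell|_{M_j}).$$
Let $\mathcal X_\ell$ be the contraction of one inner mode with $\ell$. Then $\partial_\ell M_j$ is the row space of $\mathcal X_\ell^{<j>}$. Hence $b_j=r_j-r_{j-1}(\mathcal X_\ell)$ and $k_j=r_j-r_j(\mathcal X_\ell)$, where ranks with indices out of range are zero. Define
$$\lambda_\ell(\mathcal X)=\sum_{j=0}^db_j=\sum_{j=0}^d\operatorname{rank}\mathcal X^{<j>}-\sum_{j=0}^{d-1}\operatorname{rank}\mathcal X_\ell^{<j>},\qquad\lambda(\mathcal X)=\min_\ell\lambda_\ell(\mathcal X).\tag{2}$$
The minimum is attained for *general* $\ell$, that is, outside a proper algebraic subset. Regrouping (2) gives, for every $0\le h\le d$,
$$\lambda_\ell(\mathcal X)=r_h+\sum_{j>h}b_j+\sum_{j<h}k_j,\qquad\text{and moreover}\quad k_j(\mathcal X)=b_{d-j}(\mathcal X^\top).\tag{3}$$

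### 3.3 Hyperplane restriction

For integers $a,j\ge1$, write $a=\binom{j+e}{j}+a'$ with $e\ge0$ maximal, so that $0\le a'<\binom{j+e}{j-1}$. Define recursively
$$a_{\langle j\rangle}=\tbinom{j+e-1}{j}+a'_{\langle j-1\rangle},$$
with the value $0$ at $a=0$. We use the following theorem of Green (1989); see also Bruns and Herzog (1998, Theorem 4.2.12). If $B$ is a quotient of a polynomial ring over an infinite field by a homogeneous ideal, and $z$ is a general linear form, then $\dim(B/zB)_j\le(\dim B_j)_{\langle j\rangle}$ for $j\ge1$.

**Lemma 1.** *Let $M$ be a finite-dimensional graded $\mathbb F[\partial_1,\dots,\partial_n]$-module generated in degree zero, and let $\ell$ be general. If $j\ge1$, $l\ge0$, and either $\dim M_j\le\binom{j+l}{j}$ or $l=n-1$, then*
$$\dim(M_j/\partial_\ell M_{j-1})\le\frac{l}{j+l}\dim M_j.$$
*If $\dim M_j\le j$, the left-hand side is zero.*

*Proof.* Adding the generators one at a time gives a filtration of $M$ with cyclic quotients $B^{(u)}$. The numbers $\dim B^{(u)}_j$ sum to $\dim M_j$, and each is at most $\binom{j+l}{j}$. By right exactness,
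$$\dim(M/\partial_\ell M)_j\le\sum_u\dim(B^{(u)}/\partial_\ell B^{(u)})_j.$$
The recursion gives $a_{\langle j\rangle}=0$ for $a\le j$, which proves the last claim. It remains to show that $a_{\langle j\rangle}\le\frac l{j+l}a$ whenever $1\le a\le\binom{j+l}j$.

We use induction on $j$. If $a'=0$, which includes the case $j=1$, then $a_{\langle j\rangle}=\frac e{j+e}a$ with $e\le l$. Otherwise $e+1\le l$, and the induction hypothesis gives
$$a_{\langle j\rangle}\le\binom{j+e-1}{j}+\frac{e+1}{j+e}\,a'\le\frac{e+1}{j+e+1}\left(\binom{j+e}j+a'\right).$$
The last inequality is affine in $a'$. It holds at $a'=0$ and is an equality at $a'=\binom{j+e}{j-1}$. ∎

## 4 Shared-Core Extended Tensor Train decomposition

An *SC-ETT decomposition of size $m$* is a representation
$$\mathcal X(i_1,\dots,i_d)=L\,A(i_1)\cdots A(i_d)\,R,\qquad A(i)=\sum_{k=1}^{r_s}U_{ik}W(k)\in\mathbb F^{m\times m}.\tag{4}$$
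Here $U\in\mathbb F^{n\times r_s}$ is the shared factor and $W$ is the shared core. We call the decomposition *regular* if $A(\ell):=\sum_i\ell_iA(i)$ is invertible for some $\ell$.

For an exact representation of a symmetric tensor, $U$ can be a basis of the common column space of the inner matricizations. The corresponding Tucker core is again symmetric and has the same ranks $r_j$. We therefore work directly with the slices $A(i)$.

The size is at least the TT rank, and it is subadditive under sums of tensors, by taking block-diagonal slices. Every tensor has a decomposition of size $\sum_jr_j$: place the cores of (1) on the block superdiagonal. We call this the *block-shift decomposition*. In it, any product of $d+1$ slices vanishes, and $LA(i_1)\cdots A(i_k)R=0$ for $k\ne d$.

### 4.1 SC-ETT ranks

The idea is to store one state for a whole chain $v,\partial_\ell v,\partial_\ell^2v,\dots$ of contractions. We state the construction over a commutative ring, as needed in Section 5.2. The definitions of $M_j$ and $\partial_i$ are unchanged.

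**Lemma 2.** *Let $\mathcal X$ be a symmetric tensor over a commutative ring $\mathcal O$, and let $\ell\in\mathcal O^n$. Suppose that $v_a\in M_{e_a}$, $a=1,\dots,m$, are such that each $M_j$ is spanned by the elements $\partial_\ell^{\,j-e_a}v_a$ with $e_a\le j$. Then $\mathcal X$ has a decomposition (4) of size $m$ over $\mathcal O$. If some entry of $\ell$ is invertible, one can have $A(\ell)=I$.*

*Proof.* For $e_a<d$ choose coefficients such that
$$\partial_iv_a=\sum_{b:\ e_b\le e_a+1}A(i)_{ab}\,\partial_\ell^{\,e_a+1-e_b}v_b,$$
and set all other entries of $A(i)$ to zero. Let $Z_j$ consist of the row vectors supported on $\{a:e_a\le j\}$. Define surjections
$$\varphi_j\colon Z_j\to M_j,\qquad\varphi_j(z)=\sum_az_a\,\partial_\ell^{\,j-e_a}v_a.$$
For $j<d$ and $z\in Z_j$, commutativity of the contractions gives
$$zA(i)\in Z_{j+1},\qquad\varphi_{j+1}(zA(i))=\sum_az_a\,\partial_\ell^{\,j-e_a}\partial_iv_a=\partial_i\varphi_j(z).\tag{5}$$
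Choose the rows of $L$ in $Z_0$ so that $\varphi_0$ maps them to the rows of $\mathcal X^{<0>}$. Let $R$ be the matrix of $\varphi_d$. Applying (5) $d$ times yields (4).

Finally, $\varphi_{j+1}(z)=\partial_\ell\varphi_j(z)$ for $z\in Z_j$. So if $\ell_1$, say, is invertible, (5) remains true when $A(1)$ is replaced by $\ell_1^{-1}\big(I-\sum_{i>1}\ell_iA(i)\big)$. ∎

**Theorem 3.** *The minimal size of a regular SC-ETT decomposition of a symmetric tensor $\mathcal X$ is the number $\lambda(\mathcal X)$ defined in (2).*

*Proof.* Take a general $\ell$ and lift a basis of each $M_j/\partial_\ell M_{j-1}$ to $M_j$. Lemma 2 gives a decomposition of size $\lambda(\mathcal X)$ with $A(\ell)=I$.

Conversely, consider a decomposition of size $m$ with $A(\ell)$ invertible. Let $V_j$ be spanned by the rows of all matrices $LA(i_1)\cdots A(i_j)$, and let $V_{-1}=0$. The map
$$z\mapsto\big(zA(i_{j+1})\cdots A(i_d)R\big)_{i_{j+1},\dots,i_d}$$
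sends $V_j$ onto $M_j$. It sends the subspace $V_{j-1}A(\ell)$, of dimension $\dim V_{j-1}$, onto $\partial_\ell M_{j-1}$. Hence $b_j\le\dim V_j-\dim V_{j-1}$. Summing gives $\lambda(\mathcal X)\le\lambda_\ell(\mathcal X)\le\dim V_d\le m$. ∎

### 4.2 A bound independent of the order

**Theorem 4.** *A symmetric tensor of TT rank $r\ge1$ has a regular SC-ETT decomposition of size*
$$\lambda(\mathcal X)\le r\cdot\min\{3+2\log_2r,\ 2n-1\}.$$
*If $d\ge2r-2$, then $\lambda(\mathcal X)=r$.*

*Proof.* Use (3) with a general $\ell$ and $h=\lfloor d/2\rfloor$, and put $g=h+1$. The two sums in (3) contain $d<2g$ terms in total. Each term is $b_j(\mathcal X)$ or $b_j(\mathcal X^\top)$ for some $j\ge g$.

If $d\ge2r-2$, then $g\ge r$ and all these terms vanish by Lemma 1. Thus $\lambda=r_h\le r$, and the reverse inequality always holds.

In general, let $l$ be the least integer with $\binom{g+l}g\ge r$. Lemma 1 gives
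$$\lambda(\mathcal X)\le r\Big(1+\frac{2gl}{g+l}\Big)\le r\big(1+2\min\{g,l\}\big).$$
If $l\ge1$, minimality implies $r>\binom{g+l-1}{g}\ge2^{\min\{g,l-1\}}$. So in all cases $\min\{g,l\}\le1+\log_2r$. Taking $l=n-1$ instead gives the other bound. ∎

For regular decompositions the logarithm cannot be removed.

**Proposition 5.** *There are an absolute constant $c>0$ and fully symmetric tensors of arbitrarily large TT rank $r$ with $\lambda(\mathcal X)\ge c\,r\log_2r$.*

The proof is given in Appendix A.

### 4.3 Sharing without an increase of rank

We say that $\mathcal X$ has the *weak Lefschetz property* if, for some $\ell$, every map $\partial_\ell\colon M_j\to M_{j+1}$ is injective or surjective. For $N=N'=1$ this is the usual weak Lefschetz property of the apolar algebra of $\mathcal X$.

**Corollary 6.** *A symmetric tensor of TT rank $r\ge1$ has a regular SC-ETT decomposition of size $r$ if and only if it has the weak Lefschetz property.*

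*Proof.* Suppose $\lambda_\ell=r$, and choose $h$ with $r_h=r$. By (3), the maps are injective for $j<h$ and surjective for $j\ge h$.

Conversely, let $\ell$ witness the property, and let $h$ be the last index with $b_h>0$. Since $M/\partial_\ell M$ is generated in degree zero, $b_j>0$ for all $j\le h$. The maps with $j<h$ are therefore not surjective, so they are injective. Now (3) gives $\lambda_\ell=r_h\le r$. ∎

The property holds for general forms, binary forms and monomials (Harima et al. 2013). It also holds for every real moment tensor $\int x^{\otimes d}\,d\mu(x)$ of even order. To see this, assume without loss of generality that $\mu(\{0\})=0$. The elements of $M_j$ are $\int p(x)x^{\otimes(d-j)}d\mu$, where $p$ is a form of degree $j$. For $j\le d/2$, pairing with $p(x)\|x\|^{d-2j}$ shows that such an element vanishes only if $p=0$ $\mu$-almost everywhere. Almost every $\ell$ satisfies $\mu(\ell^\perp)=0$, and then $k_j=b_{d-j}=0$ for $j<d/2$.

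Some increase of rank can be necessary even without regularity. Let $d=3$, $N=N'=1$ and $r_1=n=m$. The matrix $E$ with rows $LA(i)$ and the matrix $F$ with columns $A(i)R$ are then invertible. Choosing $\ell^\top=LE^{-1}$ makes $\mathcal X_\ell=EF$ invertible. For Perazzo's cubic $xu^2+yuv+zv^2$, of TT rank $5$, every $\mathcal X_\ell$ is singular. Thus no core of size $5$ exists.

### 4.4 Conversion from the TT format

In a minimal decomposition (1), $W^{(j)}(i)$ is the matrix of $\partial_i\colon M_{j-1}\to M_j$ in suitable bases. The proof of Lemma 2 therefore becomes a single sweep, in which $\Phi_j$ is the matrix of $\varphi_j$.

> **Algorithm 1** (TT to SC-ETT)
>
> **Require:** a minimal decomposition (1) of a symmetric tensor, and $\ell\in\mathbb F^n$.
>
> **Ensure:** a decomposition (4) of size $m=\lambda_\ell(\mathcal X)$.
>
> 1. Set $\Phi_0:=V_0:=I_{r_0}$.
> 2. For $j=1,\dots,d$:
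>    - Form $\Phi_j$ by appending to $\Phi_{j-1}\sum_i\ell_iW^{(j)}(i)$ a smallest block of rows $V_j$ that gives full column rank.
>    - Set $A_{j-1}(i):=V_{j-1}W^{(j)}(i)\Phi_j^\dagger$ for all $i$.
> 3. Stack $A_0(i),\dots,A_{d-1}(i)$, padding with zeros on the right and at the bottom, into an $m\times m$ matrix $A(i)$.
> 4. Return $L=[L_0\ \ 0]$, the slices $A(i)$, and $R=\Phi_dR_0$.

Computing the slices takes $O(dr^2(n+m)+nm^2r)$ operations in exact arithmetic. A Gaussian vector $\ell$ gives $m=\lambda(\mathcal X)$ with probability one. The cores of the unshared modes, which make up $L_0$, are unchanged.

## 5 Quasi-optimal approximation

Throughout this section $d\ge2$, and $\mathcal X$ is symmetric with arbitrary ranks. The tensor $\mathcal Y$ has TT rank at most $r\ge1$ and inner Tucker ranks at most $s\ge1$; one can always take $s=r^2$. We assume neither symmetry nor sharing for $\mathcal Y$, and put $\delta=\|\mathcal X-\mathcal Y\|$.

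### 5.1 Sharing the factor

We first remove the dependence on the mode sizes.

**Lemma 7.** *Let $P_L,P_R$ be the orthogonal projectors onto the column spaces of the outer matricizations of $\mathcal Y$. There is an orthogonal projector $P$ of rank at most $4s$ such that $\mathcal P=P_L\otimes P^{\otimes d}\otimes P_R$ satisfies $\|\mathcal X-\mathcal P\mathcal X\|^2\le2\delta^2$.*

*Proof.* Let $P_i$ project onto the Tucker space of the $i$-th inner mode of $\mathcal Y$, and put $\bar P=\frac1d\sum_iP_i$. Let $P$ be the spectral projector of $\bar P$ for eigenvalues above $1/4$, and let $Q=I-P$. Since $\operatorname{tr}\bar P\le s$, the rank of $P$ is at most $4s$.

Let $S$ symmetrize all inner modes, and let $S_i$ symmetrize all but the $i$-th. By the branching rule, $S_i-S$ vanishes on every irreducible representation of the symmetric group except the standard one, of dimension $d-1$. There it is a projector of rank one. The sum over $i$ is central, so
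$$\sum_i(S_i-S)\preceq\tfrac d{d-1}(I-S)\preceq2(I-S).$$
Put $\bar{\mathcal Y}=S\mathcal Y$, and let $\mathcal Y_i$ be $S_i\mathcal Y$ with its $i$-th inner mode moved to the first inner position. Then
$$\bar{\mathcal Y}=\frac1d\sum_i\mathcal Y_i,\qquad\sum_i\|\mathcal Y_i-\bar{\mathcal Y}\|^2\le2\|\mathcal Y-\bar{\mathcal Y}\|^2.$$

Let matrices act on the first inner mode. Since $P_i\mathcal Y_i=\mathcal Y_i$,
$$Q(I-\bar P)\bar{\mathcal Y}=\frac1d\sum_iQP_i(\mathcal Y_i-\bar{\mathcal Y}).$$
We have $\|Q\bar PQ\|_2\le1/4$. The Cauchy–Schwarz inequality therefore gives
$$\tfrac9{16}\|Q\bar{\mathcal Y}\|^2\le\tfrac14\cdot\tfrac2d\|\mathcal Y-\bar{\mathcal Y}\|^2.$$
By symmetry of $\bar{\mathcal Y}$, it follows that $\|\bar{\mathcal Y}-\mathcal P\bar{\mathcal Y}\|^2\le d\|Q\bar{\mathcal Y}\|^2\le\|\mathcal Y-\bar{\mathcal Y}\|^2$. Hence
$$\|\mathcal X-\mathcal P\mathcal X\|\le\|\mathcal X-\bar{\mathcal Y}\|+\|\mathcal Y-\bar{\mathcal Y}\|.$$
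The squares of the last two terms sum to $\delta^2$. ∎

We may thus pass to $\mathcal P\mathcal X$ and $\mathcal P\mathcal Y$. They are at distance at most $\delta$, and in orthonormal coordinates they have $n\le4s$ and $N,N'\le r$. Every $\hat{\mathcal X}$ in the range of $\mathcal P$ satisfies
$$\|\mathcal X-\hat{\mathcal X}\|^2\le2\delta^2+\|\mathcal P\mathcal X-\hat{\mathcal X}\|^2.\tag{6}$$
Such a tensor has a shared factor with $r_s\le4s$. Its outer spaces lie in those of $\mathcal Y$, so the unshared cores of $\mathcal Y$ can be kept.

### 5.2 A core of nearly linear size

**Theorem 8.** *Let $\Lambda=\max\{1,\lceil\log_2r\rceil\}$. There is a tensor $\hat{\mathcal X}$ with an SC-ETT decomposition of size at most $m=2r\Lambda(2+\ln\Lambda)$ such that*
$$\|\mathcal X-\hat{\mathcal X}\|\le C(d)\,\|\mathcal X-\mathcal Y\|,$$
*where $C(d)$ depends only on $d$.*

*Proof.* If $m\ge(d+1)r$, use the block-shift decomposition of $\mathcal Y$. Otherwise $r\le2^d$, and Lemma 7 leaves finitely many possibilities for $(r,n,N,N')$. By (6), it suffices to find a constant for each of them.

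Suppose there is none. Then there are pairs $\mathcal X_\nu,\mathcal Y_\nu$, at distance $\delta_\nu$ and with $\|\mathcal X_\nu\|=1$, such that every decomposition of size at most $m$ has error greater than $\nu\delta_\nu$. In particular, $\delta_\nu\to0$.

Fix a free ultrafilter on $\mathbb N$. Let $\mathcal O$ be the ring of bounded scalar sequences, modulo those that are $O(\delta_\nu)$ on some set of the ultrafilter. The ultralimit is a homomorphism $\mathcal O\to\mathbb F$, and every element outside its kernel $\mathfrak m$ is invertible. Hence $\mathcal O$ is local with residue field $\mathbb F$.

The sequences $\mathcal X_\nu$ and $\mathcal Y_\nu$ define the same tensor over $\mathcal O$, and this tensor is symmetric. Each of its row modules $M_j$ has at most $r$ generators. Indeed, a row basis of maximal volume in $\mathcal Y_\nu^{<j>}$ expresses all rows with coefficients of modulus at most one, and its index set is constant on a set of the ultrafilter.

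Thus $\bar M=M/\mathfrak mM$ is a graded $\mathbb F[\partial_1,\dots,\partial_n]$-module generated in degree zero, with $\dim\bar M_j\le r$. For general $\ell\in\mathbb F^n$, we bound $\dim(\bar M/\partial_\ell\bar M)$ by Lemma 1.

- The degrees $j<2\Lambda$ contribute at most $2\Lambda r$.
- The degrees $j\ge r$ contribute nothing.
- Every other degree lies in a block $2^t\Lambda\le j<2^{t+1}\Lambda$ with $1\le t\le\Lambda$. For $l=\lceil\Lambda/t\rceil$ we have $\binom{j+l}j\ge(j/\Lambda)^l\ge r$. The block therefore contributes at most $rl\le2r\Lambda/t$.

The total is at most $m$. Nakayama's lemma, applied to each $M_j/\partial_\ell M_{j-1}$, provides at most $m$ elements as required in Lemma 2. We obtain a decomposition over $\mathcal O$. Choosing representatives of its entries gives decompositions over $\mathbb F$ with error $O(\delta_\nu)$ for infinitely many $\nu$. This is a contradiction. ∎

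### 5.3 An absolute quasi-optimality constant

A constant independent of $d$ needs a different construction. We approximate each half of the tensor using a few pieces that are concentrated near powers $x^{\otimes h}$. Each piece has a small shared core. Averaging over all interleavings of the two halves then removes the junction between them.

Let $\mathbb F=\mathbb C$ and fix an integer $K\ge1$. For a unit vector $x$ and a set $J$ of inner modes, let $P_{x,J}$ act as $I-xx^*$ on $J$ and as $xx^*$ on the other inner modes. These projectors are mutually orthogonal and sum to the identity. We write $P_{x,k}$, $P_{x,\le k}$ and $P_{x,>k}$ for their sums over $|J|=k$, $|J|\le k$ and $|J|>k$.

Let $\mathcal C$ have $|J|$ inner modes, each in the space $x^\perp$. Denote by $E_{x,J}\mathcal C$ the tensor with these modes placed, in order, at the positions $J$, and with $x$ at the other inner positions. The map $E_{x,J}$ is an isometry onto the range of $P_{x,J}$. We call a tensor *local at $x$* if it equals
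$$\sum_{k\le K}\ \sum_{|J|=k}E_{x,J}\,\mathcal C_k,$$
where each $\mathcal C_k$ has TT rank at most $r$.

**Lemma 9.**

*(a) A tensor local at $x$ has a decomposition of size at most $(K+1)^2r$ with slices $x_iI+B(i)$, where any product of $K+1$ matrices $B(i)$ vanishes. The same holds with $x$ replaced by any nonzero multiple.*

*(b) If $\mathcal G$ is symmetric and $\mathcal H$ has TT rank at most $r$, then some $\mathcal T$ local at $x$ satisfies*
$$\|\mathcal G-\mathcal T\|^2\le\|\mathcal G-\mathcal H\|^2+\|P_{x,>K}\mathcal G\|^2.$$

*Proof.* (a) Take the direct sum of the block-shift decompositions of the $\mathcal C_k$, with slices $B(i)$. Expanding the product of the matrices $x_iI+B(i)$ gives the sum over $J$. A scaling of the slices can be compensated in $L$.

(b) Each $E_{x,J}^*\mathcal H$ has TT rank at most $r$, while $E_{x,J}^*\mathcal G$ depends only on $|J|$. Choose a set $J_k$ of size $k$ minimizing $\|E_{x,J}^*(\mathcal G-\mathcal H)\|$, and put $\mathcal C_k=E_{x,J_k}^*\mathcal H$. Then $\|P_{x,k}(\mathcal G-\mathcal T)\|\le\|P_{x,k}(\mathcal G-\mathcal H)\|$ for $k\le K$. Summing the squares proves the claim. ∎

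We also need column selection (Guruswami and Sinop 2012). *Every complex matrix $T$ has at most $2r$ columns whose span approximates it with squared error at most twice that of its best rank-$r$ approximation.*

We recall the proof. Put $c=2r-1$; we may assume $\operatorname{rank}T>c$. Sample $c$ columns with probability proportional to their Gram determinant. The expected squared error is $(c+1)e_{c+1}/e_c$, where $e_k$ are the elementary symmetric functions of the squared singular values $\sigma_j^2$. Every set of $c+1$ indices contains at least $r$ indices greater than $r$. Hence $r\,e_{c+1}\le e_c\sum_{j>r}\sigma_j^2$, as required.

**Lemma 10.** *Let $\|\mathcal X\|=1$, $\delta\le1/2$, $0<\eta\le1/2$, $h\le2d/3$ and $9^n(3/4)^K\le\eta^2$. There is an operator $0\preceq\Pi\preceq I$ on the last $h$ inner modes and the right outer mode such that*
$$\langle\mathcal X,(I-I\otimes\Pi)\mathcal X\rangle\le(4\delta+8\eta)^2.$$
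*Moreover, $\Pi=\hat T\,\Gamma$, where $\|\Gamma\|_2\le1/(2\eta)$ and $\hat T$ has at most $2r$ columns, each a unit tensor that is local at some point.*

*Proof.* Put $g=d-h$ and $D_j=\binom{j+n-1}{j}$. Average over the unit sphere of $\mathbb C^n$. By Schur's lemma, $D_g\int(xx^*)^{\otimes g}dx$ is the symmetrizer of $g$ modes. For the same reason, $\int P_{x,k}\,dx$ acts on symmetric tensors with $d$ inner modes as the scalar $\dim\operatorname{Sym}^k(\mathbb C^{n-1})/D_d$. By Carathéodory's theorem, finitely many points $x_a$ with weights $\omega_a>0$ reproduce all these integrals.

Let $G$ be the matrix with columns
$$\mathcal G_{\nu,a}=\sqrt{\omega_aD_g}\,(e_\nu\otimes x_a^{\otimes g})^*\mathcal X,\qquad\nu=1,\dots,N,$$
and form $H$ from $\mathcal Y$ in the same way. Then $\|G\|=1$, $\|G-H\|\le\delta$ and $\operatorname{rank}H\le r$. For any operator $\Theta$ on the remaining modes,
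$$\operatorname{tr}(G^*\Theta G)=\langle\mathcal X,(I\otimes\Theta)\mathcal X\rangle.\tag{7}$$

*The columns are nearly local.* By symmetry of $\mathcal X$,
$$\sum_{\nu,a}\|P_{x_a,k}\mathcal G_{\nu,a}\|^2=D_g\frac{\binom hk}{\binom dk}\sum_a\omega_a\|P_{x_a,k}\mathcal X\|^2\le\Big(\frac23\Big)^k\dim\operatorname{Sym}^k(\mathbb C^{n-1}).$$
Write $\frac23=\frac34\cdot\frac89$ and use $\sum_kz^k\dim\operatorname{Sym}^k(\mathbb C^{n-1})=(1-z)^{1-n}$. The sum over $k>K$ is at most $(3/4)^K9^{n-1}\le\eta^2$. Applying Lemma 9(b) to each column gives a matrix $T$ with local columns and $\|G-T\|\le\delta+\eta$. In particular, $\|T\|\le2$.

*A few columns suffice, with bounded coefficients.* Let $\Delta$ be the diagonal matrix of column norms of $T$, and put $\tilde T=\begin{bmatrix}T\\ \eta\Delta\end{bmatrix}$. Since $\|\Delta\|\le2$,
$$\Big\|\tilde T-\begin{bmatrix}G\\0\end{bmatrix}\Big\|\le\delta+3\eta,\qquad\Big\|\tilde T-\begin{bmatrix}H\\0\end{bmatrix}\Big\|\le2\delta+3\eta.$$
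Column selection gives a matrix $Z$ with at most $2r$ nonzero rows such that $\|\tilde T-\tilde TZ\|\le\sqrt2(2\delta+3\eta)$. By the triangle inequality,
$$\|G-TZ\|^2+\eta^2\|\Delta Z\|^2\le(4\delta+8\eta)^2.$$

Let $\hat T$ consist of the selected nonzero columns of $T$, normalized. Set $\Gamma=(\hat T^*\hat T+\eta^2I)^{-1}\hat T^*$ and $\Pi=\hat T\Gamma$. Then $0\preceq\Pi\preceq I$, $\|\Gamma\|_2\le1/(2\eta)$, and
$$\operatorname{tr}G^*(I-\Pi)G=\min_{Z'}\big(\|G-\hat TZ'\|^2+\eta^2\|Z'\|^2\big)\le(4\delta+8\eta)^2.$$
Together with (7), this proves the lemma. ∎

Put $p=\lfloor d/2\rfloor$ and $q=d-p$. For a set $S\subset\{1,\dots,d\}$ of size $p$, let $\pi_S$ move the first $p$ inner modes to $S$ and the others to its complement, keeping the order within each part. Let $\operatorname{Sh}$ be the average of all $\pi_S$. It is a contraction that fixes symmetric tensors.

**Lemma 11.** *Let $d\ge10K+2$. Let $\mathcal T'$ be a unit tensor local at $y$, with the left outer mode and $p$ inner modes. Let $\mathcal T$ be a unit tensor local at $x$, with $q$ inner modes and the right outer mode. Then $\operatorname{Sh}(\mathcal T'\otimes\mathcal T)$ is within $e^{-K/4}$ of a tensor with a decomposition of size at most*
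$$(6K+1)(4K+1)(K+1)^4r^2.$$

*Proof.* Write $\mathcal V=\mathcal T'\otimes\mathcal T$. The approximation is $P_{x,\le4K}\operatorname{Sh}\mathcal V$.

*Error.* Fix $J$ with $|J|=k>4K$. Since $\mathcal T$ is local at $x$, we have $P_{x,J}\pi_S\mathcal V=0$ unless $|J\setminus S|\le K$. For uniform $S$, the variable $|J\setminus S|$ is hypergeometric with mean at least $k/2$. By Hoeffding (1963), it falls $\tau k$ below its mean with probability at most $e^{-2\tau^2k}$. Taking $\tau=1/4$, the event $|J\setminus S|\le K$ has probability at most $e^{-K/2}$. The Cauchy–Schwarz inequality gives
$$\|P_{x,J}\operatorname{Sh}\mathcal V\|^2\le e^{-K/2}\,\mathbb E_S\|P_{x,J}\pi_S\mathcal V\|^2.$$
Summing over $J$ proves the error bound.

*Size.* If $y\perp x$, the approximation is zero, because $p-K>4K$. Otherwise rescale $y$ so that $x^*y=1$, and hence $y-x\perp x$. Lemma 9(a) gives slices $A'(i)=y_iI+B'(i)$ for $\mathcal T'$ and $A(i)=x_iI+B(i)$ for $\mathcal T$.

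Let $\mathcal B_t$ be the tensor with $d$ inner modes whose boundary matrices are the Kronecker products of those of $\mathcal T'$ and $\mathcal T$, and whose slices are
$$C_t(i)=tA'(i)\otimes I+(1-t)I\otimes A(i).$$
Expand the product according to the set of positions where the first summand is chosen. This gives
$$\mathcal B_t=\sum_{j=0}^d\binom djt^j(1-t)^{d-j}\,\mathcal S_j,\qquad\mathcal S_p=\operatorname{Sh}\mathcal V,\tag{8}$$
with $\mathcal S_j$ independent of $t$.

Now expand the same product using
$$C_t(i)=x_iI+t(y_i-x_i)I+tB'(i)\otimes I+(1-t)I\otimes B(i).$$
A nonzero term contains at most $K$ factors $B'$ and at most $K$ factors $B$. It survives $P_{x,\le4K}$ only if it contains at most $4K$ factors $y-x$. Therefore $P_{x,\le4K}\mathcal B_t$ is a polynomial in $t$ of degree at most $6K$. Extracting the $p$-th coefficient in the basis (8) is a linear functional on such polynomials. By interpolation, $P_{x,\le4K}\operatorname{Sh}\mathcal V$ is a linear combination of $6K+1$ tensors $P_{x,\le4K}\mathcal B_t$.

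Finally, applying $P_{x,\le4K}$ multiplies the size of a decomposition by at most $4K+1$. Indeed, given slices $C(i)$, put $C_0=\sum_i\bar x_iC(i)$ and use the slices
$$x_iC_0\otimes I+(C(i)-x_iC_0)\otimes\Sigma,$$
where $\Sigma$ is the upper shift matrix of size $4K+1$. In the new factor, take the first unit row as the left boundary and the all-ones column as the right boundary. Since $\mathcal B_t$ has size at most $(K+1)^4r^2$, the claim follows. ∎

**Theorem 12.** *Let $\mathcal X$ be a real or complex symmetric tensor. Let $\mathcal Y$ have TT rank at most $r$ and inner Tucker ranks at most $s$, and let $0<\varepsilon<1$. Over the same field there is an SC-ETT tensor $\hat{\mathcal X}$ with*
$$r_s\le4s,\qquad m\le C\,r^4\big(s+\ln(r/\varepsilon)\big)^6,$$
*such that*
$$\|\mathcal X-\hat{\mathcal X}\|\le7\|\mathcal X-\mathcal Y\|+\varepsilon\|\mathcal X\|.$$
*Here $C$ is an absolute constant.*

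*Proof.* By Lemma 7 we may assume $n\le4s$. By (6), it then suffices to achieve error $6\delta+\varepsilon\|\mathcal X\|$. We may work over $\mathbb C$, since the real part of a complex decomposition has a real decomposition of twice the size. Normalize $\|\mathcal X\|=1$. We may assume $\delta\le1/2$, as otherwise zero is an admissible approximation.

Set
$$\eta=\varepsilon/13,\qquad K=\lceil8n+12\ln(r/\eta)\rceil.$$
Then $9^n(3/4)^K\le\eta^2$ and $re^{-K/4}\le\eta^3$. If $d<10K+2$, use the block-shift decomposition of $\mathcal Y$.

Otherwise apply Lemma 10 with $h=q$ to obtain $\Pi$. Apply it to $\mathcal X^\top,\mathcal Y^\top$ with $h=p$ to obtain an operator $\Pi'$ on the left half; reversing the modes preserves locality. Put $\mathcal Z=(\Pi'\otimes\Pi)\mathcal X$. Since
$$(I-\Pi'\otimes\Pi)^2\preceq I-\Pi'\otimes\Pi\preceq(I-\Pi')\otimes I+I\otimes(I-\Pi),$$
we have $\|\mathcal X-\mathcal Z\|\le\sqrt2(4\delta+8\eta)\le6\delta+12\eta$. The same bound holds for $\|\mathcal X-\operatorname{Sh}\mathcal Z\|$, because $\operatorname{Sh}\mathcal X=\mathcal X$.

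The factorizations of $\Pi'$ and $\Pi$ give
$$\mathcal Z=\sum_{a,b}\gamma_{ab}\,\mathcal T'_a\otimes\mathcal T_b,$$
with at most $4r^2$ terms, unit local factors, and $\sum_{a,b}|\gamma_{ab}|\le2r/(2\eta)^2\le r/\eta^2$. Replace each $\operatorname{Sh}(\mathcal T'_a\otimes\mathcal T_b)$ by its approximation from Lemma 11. This adds an error of at most $r\eta^{-2}e^{-K/4}\le\eta$. The total error is at most $6\delta+\varepsilon$, and the total size is $O(r^4K^6)$. ∎

**Remark.** Take $\mathcal Y$ to be a best approximation of TT rank $r$, with relative error $\varepsilon\in(0,1)$, and take $s=r^2$. Then one factor and one core achieve relative error $8\varepsilon$ using $O(nr^2)+\operatorname{poly}(r,\log(1/\varepsilon))$ parameters for the symmetric modes, however many of them there are.

## 6 Conclusion

For symmetric modes, sharing extends from the Tucker factors to the TT cores. Exact representations lose at most a logarithmic factor in rank, and lose nothing under the weak Lefschetz property. Approximations can be shared with an absolute error constant and a polynomial core size. In both cases, the number of symmetric modes disappears from the storage bound.

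Two questions remain open. We do not know whether nonregular cores always achieve size $O(r)$. We also do not know whether the nearly linear size of Theorem 8 and the absolute constant of Theorem 12 can be obtained together.

## Appendix A. Proof of Proposition 5

We identify fully symmetric tensors with forms, so that $M_j$ is the space of partial derivatives of order $j$. We construct forms whose ranks peak sharply at different positions, and then add them.

Fix $k\ge2$ and put $d=k+1$. Let $s_j=\binom{j+k}{k}$ be the dimension of the space of forms of degree $j$ in $k+1$ variables. For $j<k$ we have $s_{j+1}\ge2s_j$.

*One peak.* For $1\le q\le k/2$, put $p_q=s_{k-q}$ and $N_q=\lceil p_q/s_q\rceil\le2p_q/s_q$. Define
$$F_q=\sum_{a=1}^{N_q}y_af_a(x_0,\dots,x_k),$$
where the $y_a$ are new variables and each $f_a$ is a sum of $k$-th powers of $s_q$ general linear forms. Let $u_i$ be the dimension of the span of the derivatives of order $i$ of all the $f_a$.

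General points, $s_q$ in number, impose independent conditions on forms of degree $q$. Hence the derivatives of order $q$ of $f_a$ span the $(k-q)$-th powers of its linear forms. Altogether there are at least $p_q$ such general powers, so $u_q=p_q$. For every $0\le i\le k$,
$$u_i\le\min\{N_qs_i,\ s_{k-i}\}\le2p_q\,2^{-|i-q|}.$$

Let $1\le j\le k$. The derivatives of $F_q$ of order $j$ involving one $y$-variable span a space of dimension $u_{j-1}$. Those involving only $x$-variables span a space of dimension $u_{k-j}$, by equality of row and column rank. Thus
$$r_j(F_q)=u_{j-1}+u_{k-j},\qquad r_{q+1}(F_q)\ge p_q.$$

*Many peaks.* Let $F$ be the sum, over all $q$, of $\lceil s_k/p_q\rceil\le2s_k/p_q$ copies of $F_q$, with all copies in disjoint sets of variables. For $1\le j\le k$, the space $M_j(F)$ is the direct sum of the corresponding spaces of the summands. Therefore
$$r_j(F)\le4s_k\sum_q\big(2^{-|j-1-q|}+2^{-|k-j-q|}\big)\le24s_k.$$
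The TT rank of $F$ thus satisfies $s_k\le r\le24s_k\le24\cdot4^k$.

For any $\ell$ we have $\lambda_\ell(F)\ge r_1+\sum_{j=2}^kb_j$, and the right-hand side is additive over the summands of $F$. Since $b_j\ge\max\{0,r_j-r_{j-1}\}$, a copy of $F_q$ contributes at least $r_{q+1}(F_q)\ge p_q$. Consequently,
$$\lambda(F)\ge\lfloor k/2\rfloor\,s_k\ge\frac{\lfloor k/2\rfloor}{24}\,r.$$
Since $\log_2r\le2k+5$ and $r\to\infty$ with $k$, the proposition follows. ∎
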